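# Cumulative Empowerment Determines the Sample Complexity of Agnostic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulative one-step empowerment measures how much information an agent's actions put into its future states. It obeys a Bellman principle and is used as an intrinsic reward to speed up reinforcement learning (RL). We show that it also sets the number of episodes that RL requires. Consider learning an $\epsilon$-optimal policy from a class $\Pi$, with horizon $H$, $A$ actions, unknown dynamics and an arbitrarily large state space. In general this takes $A^H$ episodes. We prove that if the empowered values are at most $E$, then $(HA)^d\log|\Pi|$ episodes suffice with $d=e^{O(E)}\log(1/\epsilon)$, under no further assumption. A degree of $e^{\Omega(E)}\log(1/\epsilon)$ is necessary. We then show that an agent which fits a one-step inverse dynamics model and explores by raising its empowerment saves one exponential: it needs $e^{E/\epsilon}$ episodes times a fixed polynomial. This exponent is exact in the worst case. If returns may depend on the whole state path, exponential dependence on $E$ is unavoidable in *every* environment started at its most empowered state.

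## 1 Introduction

In agnostic RL, an agent must compete with the best policy in a given class, without assuming that it can represent values or dynamics. Importance sampling achieves this with about $A^H\log|\Pi|$ episodes [3]. In large state spaces, the exponential dependence on the horizon cannot be removed [4]. Few properties of an environment are known to prevent it. Low rank is one [5], whereas good coverage is not enough [7].

Empowerment is the capacity of the channel from an agent's actions to its later states [2]. Leibfried, Pascual-Díaz and Grau-Moya [1] studied a cumulative one-step version and proved a Bellman principle for it. They hypothesized that it guides learning in high-dimensional environments. Their theorems concern known dynamics, and their evidence about learning is experimental.

This paper shows that the empowered value of [1] takes the place of the horizon in the sample complexity of RL. We prove:

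- that bounded empowerment alone makes agnostic RL polynomial in the horizon, with a degree that must be exponential in the empowerment;
- that empowered exploration with a one-step inverse dynamics model removes one exponential, with a sharp exponent;
- a lower bound, exponential in the empowerment, that holds for every transition kernel.

## 2 Background

Logarithms are natural. The letter $C$ denotes a sufficiently large universal constant that may change between occurrences.

### 2.1 Reinforcement Learning

The states of a Markov decision process (MDP) form finite disjoint layers $\mathcal S_0,\dots,\mathcal S_H$, whose sizes never enter our bounds. There are $A\ge2$ actions and a transition kernel $P(s'|s,a)$. An episode starts at a fixed $s_0$ and produces a *path* $\tau=(s_0,\dots,s_H)$. A policy $\pi(a|s)$ induces a state kernel $P^\pi$ and a path distribution $\mu^\pi$. The uniform policy is denoted by $u$.

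The agent observes the states and the return
$$G=g(\tau)+\sum_{t<H}\mathcal R(s_t,a_t),$$
where $g,\mathcal R\ge0$ and $g(\tau)+\sum_t\max_a\mathcal R(s_t,a)\le1$. The term $g$ covers state rewards, goals and path-dependent tasks. The value of $\pi$ is
$$J(\pi)=\sum_\tau\mu^\pi(\tau)g^\pi(\tau),\qquad g^\pi(\tau):=g(\tau)+\sum_{t,a}\pi(a|s_t)\mathcal R(s_t,a)\in[0,1].$$

Given a finite class $\Pi$, a policy is *$\epsilon$-optimal* if its value is at least $\max_{\pi\in\Pi}J(\pi)-\epsilon$. Our lower bounds apply to all randomized, adaptive learners that output an $\epsilon$-optimal policy with probability at least $2/3$. The output need not lie in $\Pi$.

### 2.2 Empowerment

Let $I(p,s)$ be the mutual information between $a\sim p$ and $s'\sim P(\cdot|s,a)$. The empowered values are defined by $V^\star=0$ on $\mathcal S_H$ and
$$V^\star(s)=\max_p\Big\{I(p,s)+\sum_{a,s'}p(a)P(s'|s,a)V^\star(s')\Big\}.\tag{1}$$

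This is the finite-horizon form of the recursion of [1] with reward weight $\alpha=0$ and empowerment weight $\beta=1$. If episodes terminate with probability $1-\gamma$ after each step, the discounted values of [1] are upper bounds on $V^\star$. In a deterministic MDP, $V^\star(s)$ is the logarithm of the number of paths from $s$.

The following is a standard property of directed information [8, 9].

**Proposition 1 (Information in a Path).** *If a policy is selected by a random index $Z$ and then run, then $I(Z;\tau)\le V^\star(s_0)$.*

**Proof.** The chain rule and data processing give $I(Z;\tau)\le\sum_tI(a_t;s_{t+1}\mid s_{0:t})$. Apply Equation (1) with $p$ the law of $a_t$ given $s_{0:t}$. It bounds the $t$-th term by $\mathbb E[V^\star(s_t)-V^\star(s_{t+1})]$, and the sum telescopes. $\square$

We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

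## 3 Motivation: Replacing the Horizon with Empowerment

The factor $A^H$ counts action sequences, whereas $e^{V^\star}$ counts behaviors that can be told apart by their effects. The second number can be far smaller. Suppose that $P(s'|s,a)=\bar P(s'|s)(1+O(H^{-1/2}))$ for an arbitrary Markov chain $\bar P$. Each step carries $O(1/H)$ nats, so $V^\star=O(1)$. Yet the kernel can have full rank, and the small effects can add up to a constant difference in return.

It is not evident that a learner can exploit this. It may never see a state twice, so it cannot find out which actions matter. This raises two questions. The first is whether small empowerment helps a learner that knows nothing else. The second is what is gained from the two ingredients of the agents in [1], namely a learned inverse dynamics model and behavior that seeks empowerment. Sections 4 and 5 answer them in turn.

## 4 Learning in MDPs with Bounded Empowerment

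The answer to the first question is as follows. Over MDPs with $\max_sV^\star(s)\le E$, the worst-case number of episodes is
$$\Big(\frac{HA}{d}\Big)^{\Theta(d)},\qquad d=\min\big\{H,\ e^{\Theta(E)}\log(1/\epsilon)\big\},\tag{2}$$
up to a factor $\epsilon^{-2}\log|\Pi|$. Sections 4.1 and 4.2 give the precise upper and lower bounds, and Section 4.3 relates them to earlier work.

The idea of the upper bound is to give actions *complex* probabilities. Equation (1) keeps the value bounded on a complex neighborhood of the segment from $u$ to $\pi$, and this neighborhood does not depend on $H$. The value of $\pi$ is therefore nearly determined by a few derivatives at $u$, which can be estimated.

### 4.1 Polynomially Many Episodes Suffice

**Theorem 1 (Learning under Bounded Empowerment).** *Let $E\ge1$, let $\epsilon,\delta\in(0,1/2]$, and put $d=\min\{H,\lceil e^{CE}\log(1/\epsilon)\rceil\}$. There is a learner that plays uniformly random actions for at most*
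$$C\,(32eHA/d)^d\,\epsilon^{-2}\log(|\Pi|/\delta)$$
*episodes and outputs an $\epsilon$-optimal policy with probability at least $1-\delta$, in every MDP with $\max_sV^\star(s)\le E$.*

Fix a policy $\pi$. Put $x_t=A\pi(a_t|s_t)-1$ and let $S_j$ be the $j$-th elementary symmetric polynomial. For $z\in[0,1]$, the value of the policy $(1-z)u+z\pi$ is the polynomial
$$J_\pi(z)=\mathbb E_u\Big[G\prod_{t<H}(1+zx_t)\Big]=\sum_jz^j\,\mathbb E_u[G\,S_j(x)].\tag{3}$$

Define
$$\rho=\frac{e^{-E-2}}{80E^2},\qquad w(x)=\frac x2\sqrt{\frac{\log(1/x)}{E}}.$$
Let $\Omega\subset\mathbb C$ be the union of the open discs of radius $\rho$ around $0$ and $1$ and the lens
$$\{\lambda+iy:\ 0<\lambda<1,\ |y|<w(\min\{\lambda,1-\lambda\})\}.$$
The proof rests on two propositions, proven in Appendices A.1 and A.2.

**Proposition 2 (Complex Policies Have Bounded Value).** *If $\max_sV^\star(s)\le E$, then $|J_\pi|\le8$ on $\Omega$ for every $\pi$.*

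**Proposition 3 (Extrapolation).** *Let $d=\lceil e^{CE}\log(1/\epsilon)\rceil$. There are reals $\omega_0,\dots,\omega_d$, depending only on $E$ and $\epsilon$, with $|\omega_j|\le(d+1)2^j$, such that every polynomial $f(z)=\sum_jc_jz^j$ bounded by $8$ on $\Omega$ satisfies $|f(1)-\sum_{j\le d}\omega_jc_j|\le\epsilon/4$.*

**Proof of Theorem 1.** Suppose that $d<H$. By Equation (3) and the two propositions, the one-episode statistic
$$Y_\pi=G\sum_{j\le d}\omega_jS_j(x)$$
has mean within $\epsilon/4$ of $J(\pi)$.

Under $u$, each $x_t$ has conditional mean zero and conditional variance at most $A$. The recursion $S_j(x_{0:t})=S_j(x_{0:t-1})+x_tS_{j-1}(x_{0:t-1})$ therefore gives $\mathbb E_uS_j(x)^2\le\binom HjA^j$ by induction. Hence
$$\mathbb E_uY_\pi^2\le(d+1)^34^d\sum_{j\le d}\binom HjA^j\le(32eHA/d)^d.$$
If $d=H$, use instead the unbiased statistic $G\prod_t(1+x_t)$, whose second moment is at most $A^H$.

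With the stated number of episodes, the median-of-means estimator recovers the means for all $\pi\in\Pi$ to within $\epsilon/4$, with probability at least $1-\delta$. Every value is then known to within $\epsilon/2$, so the policy with the largest estimate is $\epsilon$-optimal. $\square$

### 4.2 The Degree Must Be Exponential in the Empowerment

**Theorem 2 (Lower Bound on the Degree).** *Let $E\ge3$, $\epsilon\le10^{-3}$ and $H\ge9$, and put $n=\min\{H-1,\lfloor e^{E-1}\log(1/\epsilon)/4\rfloor\}$. There is a class $\Pi$ with $\log|\Pi|=O(n\log(HA))$, and a family of MDPs with terminal rewards and $\max_sV^\star(s)\le E$, on which every learner needs at least*
$$\tfrac12A^n\big((H-1)/n\big)^{n/8}-C$$
*episodes.*

**Proof Outline.** We start from a combination lock with hidden critical steps, as in [5], and change it in two ways. First, the lock fails with probability $e^{1-E}$ even after a correct action. This keeps its empowerment below $E$ at any length. Second, we mix locks of different lengths with signed rewards, so that all correlations between the return and fewer than $n/8$ actions cancel. The full proof is in Appendix A.3.

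### 4.3 Relation to Existing Complexity Measures

- Theorem 1 never requires more than about $(CA)^H$ episodes, the general bound of [3]. For the weakly controlled chains of Section 3, it is polynomial in $H$ and $A$ at any fixed accuracy.
- The closest result is that of Sekhari et al. [5], who obtain a polynomial whose degree is proportional to the rank of the dynamics. The two conditions are incomparable. An uncontrolled chain has zero empowerment and arbitrary rank.
- Bounded coverability does not suffice for agnostic RL, even with a simulator [7]. The positive online results of [6] restrict the policy class, whereas ours is arbitrary.
- Classical multi-step empowerment [2] cannot replace $V^\star$. In the MDPs of Theorem 2, actions affect any later state only through one bit. So $k$-step empowerment is at most $\log2$ for all $k$ and all states. Yet for $E=\log H+3$ these MDPs require order $A^{H-1}$ episodes.
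- Taylor expansions of the value appear in [10, 11], and extrapolation through a complex domain follows Barvinok's method [12]. The new step is Proposition 2, which derives such a domain from the empowered Bellman equation.
- Ji et al. [13] relate empowerment to the reward attainable on random tasks. Eldowa et al. [14] bound regret by information capacities when each policy's outcome distribution is known. Here those distributions are unknown.

## 5 Empowered Exploration with Function Approximators

We now give the learner a finite class $\mathcal Q$ of conditional distributions $q(a|s',s)$. We assume that it contains the one-step inverse dynamics of the uniform policy,
$$q^\circ(a|s',s)=\frac{P(s'|s,a)}{A\,P^u(s'|s)}\qquad\text{wherever }P^u(s'|s)>0.$$
We also take the action-dependent term $\mathcal R$ to be known, while $g$ remains unknown. No transition model or value class is given.

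Earlier guarantees for inverse models use multi-step prediction and assume few latent states [15, 16]. We assume no latent structure.

### 5.1 Greedy Empowerment Ascent

For $q\in\mathcal Q$, let
$$L_q^\pi(\tau)=\prod_{t<H}\sum_a\pi(a|s_t)\,q(a|s_{t+1},s_t).$$
Then $\mu^\pi=A^H\mu^uL^\pi_{q^\circ}$, so the inverse model determines the likelihood ratio between any two policies. This use of Bayes' rule appears in hindsight credit assignment [17].

Given policies $\pi_1,\pi_2,\dots$, define
$$w_i^{\pi,q}=\min\Big\{1,\ \frac{\big(L_q^\pi-\sum_{j<i}L_q^{\pi_j}\big)_+}{L_q^{\pi_i}}\Big\},$$
with value $0$ if the denominator vanishes. These weights telescope:
$$\sum_{i\le k}L_q^{\pi_i}w_i^{\pi,q}=\min\Big\{L_q^\pi,\ \sum_{i\le k}L_q^{\pi_i}\Big\}.\tag{4}$$
They are a form of multiple importance sampling [18]. Clipped density ratios were used for exploration in [19].

**Greedy Empowerment Ascent (GEA).** Fix a batch size $B$, a tolerance $\eta\in(0,1]$ and any $\pi_1\in\Pi$. In round $k=1,2,\dots$:

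1. Run $\pi_k$ for $B$ episodes and store the paths $\tau_{k,1},\dots,\tau_{k,B}$.
2. Collect $B$ probes. For each, draw $t<H$ uniformly, follow $\pi_k$ to $s_t$, take a uniform action and store the transition. Let $\hat q\in\mathcal Q$ maximize the likelihood of the actions in all probes so far.
3. Define $\hat F_k(\pi,f)=\frac1B\sum_{i\le k}\sum_{l\le B}w_i^{\pi,\hat q}(\tau_{i,l})f(\tau_{i,l})$. If some $\pi\in\Pi$ has $\hat F_k(\pi,1)<1-\epsilon+3\eta$, set $\pi_{k+1}=\pi$ and continue.
4. Otherwise, output a maximizer of $\hat F_k(\pi,g^\pi)$ over $\Pi$.

**Theorem 3 (Sample Complexity of GEA).** *Let $\epsilon,\delta\in(0,1/2]$, and let $\bar E$ be any known bound on $V^\star(s_0)$, such as $H\log A$. For suitable $B$ and $\eta$, with probability at least $1-\delta$, GEA outputs an $\epsilon$-optimal policy after at most*
$$C\,e^{V^\star(s_0)/\epsilon}\cdot\frac{(1+\bar E)^2H^3A}{\epsilon^5}\,\log\frac{|\Pi||\mathcal Q|}{\delta}$$
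*episodes.*

Write $\nu_k=\sum_{i\le k}\mu^{\pi_i}$. The next proposition is proven in Appendix A.4. Its batch size does not grow with the number of rounds, which is what makes the exponent in Theorem 3 sharp.

**Proposition 4 (Accuracy of the Weights).** *If $B\ge CH^3A\eta^{-2}\log(|\Pi||\mathcal Q|/\delta)$, then with probability at least $1-\delta$,*
$$\Big|\hat F_k(\pi,f)-\sum_\tau\min\{\mu^\pi(\tau),\nu_k(\tau)\}f(\tau)\Big|\le\eta$$
*for all rounds $k$, all $\pi\in\Pi$ and $f\in\{1,g^\pi\}$.*

**Proof of Theorem 3.** Take $\eta=\epsilon^2/(8(1+\bar E))$ and the smallest $B$ allowed by Proposition 4, and work on its event.

At termination, every $\pi\in\Pi$ has uncovered mass $\sum_\tau(\mu^\pi-\nu_k)_+\le\epsilon-2\eta$. Therefore
$$J(\pi)-\epsilon+\eta\le\hat F_k(\pi,g^\pi)\le J(\pi)+\eta,$$
and the output is $\epsilon$-optimal.

It remains to count the rounds. Each added policy has uncovered mass at least $p:=\epsilon-4\eta\ge\epsilon/2$. It therefore raises $\sum_\tau\max_i\mu^{\pi_i}(\tau)$ by at least $p$, and in round $k$ this sum is at least $kp$.

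Let $Z$ be uniform on $\{1,\dots,k\}$ and run $\pi_Z$. The maximum-likelihood guess of $Z$ from $\tau$ is correct with probability at least $p$. Under independence it would be correct with probability $1/k$. Data processing and Proposition 1 give
$$p\log(pk/e)\le I(Z;\tau)\le V^\star(s_0).\tag{5}$$
Since $V^\star(s_0)(1/p-1/\epsilon)\le8\eta\bar E/\epsilon^2\le1$, we obtain $k\le2e^2\epsilon^{-1}e^{V^\star(s_0)/\epsilon}$. Each round uses $2B$ episodes. $\square$

**Remark.** *Equation (5) explains the name: until learning is complete, the empowerment realized by the agent's mixture of policies is at least $p\log(pk/e)$. Exploration never uses the returns. By a union bound, the same data serve $m$ tasks whose returns can be evaluated on the stored paths, once $\delta$ is replaced by $\delta/m$.*

### 5.2 Optimality in the Worst Case and in Every Environment

**Theorem 4 (Empowerment Is the Right Exponent).** *The following bounds hold even for learners that know $P$.*

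*(a) For all $E\ge2$ and $\epsilon\le1/2$, there is an MDP with $V^\star(s_0)\le E$, $A=2$ and $H,\log|\Pi|=O(E/\epsilon)$, in which learning with unknown terminal rewards takes at least $e^{E/\epsilon}/5-E/\epsilon^2$ episodes.*

*(b) Take any transition kernel, put $E=\max_sV^\star(s)$, and start at a state attaining this maximum. There is a class of at most $e^{E/2}$ policies for which learning to accuracy $1/8$, with unknown $g$, takes at least $e^{E/2}/(72HA)-9$ episodes.*

**Proof Outline.** Both parts construct many policies that reach disjoint sets of paths, and hide the reward in one of the sets. Part (a) uses a tree. Part (b) draws the policies as a random code from the optimal empowered policy. The full proof is in Appendix A.5.

**Conclusion.** *The exponent in Theorem 3 is exact. In each individual environment as in part (b), the logarithm of the sample complexity at accuracy $1/8$ lies between $E/2$ and $8E$, up to logarithmic terms. GEA achieves the upper bound without knowing the dynamics.*

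**Remark.** *Both ingredients of GEA matter. Without an inverse model, Theorem 2 forces a cost that is doubly exponential in $E$ at long horizons. So does uniform exploration, even with known dynamics. To see this, take a deterministic chain of $l$ states in which one action continues and the others lead to a sink. End it with a fork into two leaves, of which an unknown one is rewarded. Then $E=\log(l+2)$, but uniform actions reach the fork with probability $A^{-l}$.*

## 6 Conclusion

The empowered value of [1] is a complexity measure for RL. Bounding it makes agnostic learning polynomial in the horizon. At fixed accuracy and long horizons, the cost is doubly exponential in the empowerment for a learner with no further knowledge. It is singly exponential for a learner that fits inverse dynamics and seeks empowerment. This is a precise sense in which empowerment guides learning in large state spaces.

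The results are statistical: both learners search over $\Pi$, and we do not analyze the actor-critic methods of [1]. The bound for every environment uses path-dependent returns, while the worst-case bounds use terminal rewards. The constant in the inner exponent of Equation (2) remains open.

## A Theoretical Analysis

### A.1 Proof of Proposition 2

Write $P_0=P^u$, $P_1=P^\pi$, $D=P_1-P_0$ and $P_z=P_0+zD$. Let $\mu_z(\tau)=\prod_tP_z(s_{t+1}|s_t)$. The polynomial identity
$$J_\pi(z)=\sum_\tau\mu_z(\tau)\big[(1-z)g^u(\tau)+zg^\pi(\tau)\big]$$
holds on $[0,1]$, and hence on $\mathbb C$. On $\Omega$ we have $|z|,|1-z|\le2$, so it suffices to prove $\sum_\tau|\mu_z(\tau)|\le2$. This follows by iteration once we find $U:\mathcal S\to[1,2]$ with
$$\sum_{s'}|P_z(s'|s)|\,U(s')\le U(s)\quad\text{for every nonterminal }s.\tag{6}$$

Fix $s$. All sums below run over the $s'$ with $P_0+P_1>0$. Put $\Delta(s')=V^\star(s')-V^\star(s)$, so that $|\Delta|\le E$.

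Let a coin with bias $\lambda\in[0,1]$ select $\pi$ rather than $u$, and let $I_\lambda$ be the mutual information between the coin and $s'$. Data processing and Equation (1) give
$$I_\lambda\le-\sum P_\lambda\Delta.\tag{7}$$

**The lens.** Let $z=\lambda+iy$, $x=\min\{\lambda,1-\lambda\}$ and $\Phi=\sum D^2/P_\lambda$. The refined Pinsker inequality [20] states that the binary relative entropy satisfies
$$\mathrm{kl}(r\|\lambda)\ge\frac{\log((1-x)/x)}{1-2x}\,(r-\lambda)^2\qquad(0\le r\le1),$$
where the coefficient is $2$ at $x=1/2$. The coefficient is at least $\log(1/x)$, because the concave function $2x\log(1/x)+\log(1-x)$ vanishes at $0$ and $1/2$.

The posterior of the coin given $s'$ is $r=\lambda+\lambda(1-\lambda)D/P_\lambda$. Hence
$$I_\lambda=\sum P_\lambda\,\mathrm{kl}(r\|\lambda)\ge\tfrac14x^2\log(1/x)\,\Phi=E\,w(x)^2\,\Phi.$$
Take $U=1+V^\star/E$. Since $|P_z|\le P_\lambda+y^2D^2/(2P_\lambda)$, Equation (7) yields
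$$\sum|P_z|U\le U(s)-I_\lambda/E+y^2\Phi\le U(s).$$

**The discs.** The argument does not use that $u$ is uniform, so by symmetry we may take $|z|<\rho$. Let $L=2e^{E+2}$, so that $\rho=1/(40E^2L)$. Let $\mathcal N=\{s':P_1\le LP_0\}$ and define
$$m_1=-\sum P_0\Delta,\qquad m_2=\sum P_0\Delta^2,\qquad\Gamma=m_1+m_2,$$
$$K_1=\sum_{\mathcal N}\frac{D^2}{P_0},\qquad K_2=\sum_{\mathcal N^c}P_1,\qquad K_3=\sum|D||\Delta|.$$
Equation (7) at $\lambda=0$ gives $m_1\ge0$. By Cauchy–Schwarz, $K_3\le\sqrt{K_1m_2}+EK_2$.

We first bound all three $K_i$ in terms of $\Gamma$. Take $\lambda=1/L$. Since $I_\lambda\ge\lambda\,\mathrm{KL}(P_1\|P_\lambda)$, Equation (7) gives
$$\mathrm{KL}(P_1\|P_\lambda)\le Lm_1+K_3.$$
The left side is the sum of the terms $\psi=P_1\log(P_1/P_\lambda)-P_1+P_\lambda$. On $\mathcal N$,
$$\psi\ge\frac{(P_1-P_\lambda)^2}{2\max\{P_1,P_\lambda\}}\ge\frac{D^2}{4LP_0}.$$
Outside $\mathcal N$ we have $P_\lambda\le2P_1/L$, so $\psi\ge(E+1)P_1$. Therefore
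$$\frac{K_1}{4L}+(E+1)K_2\le Lm_1+\sqrt{K_1m_2}+EK_2.$$
Using $\sqrt{K_1m_2}\le K_1/(8L)+2Lm_2$, we get $K_1/(8L)+K_2\le2L\Gamma$. Thus
$$K_1\le16L^2\Gamma,\qquad K_2\le2L\Gamma,\qquad K_3\le6EL\Gamma.\tag{8}$$

Now take $U=\phi(V^\star)$ with $\phi(v)=1+\frac{3v}{2E}-\frac{v^2}{2E^2}$. On $[0,E]$, $\phi$ takes values in $[1,2]$ and $\phi'$ takes values in $[\frac1{2E},\frac3{2E}]$. Expanding $\phi$ around $V^\star(s)$ and using $\sum D=0$ gives
$$\sum P_0U\le U(s)-\frac{\Gamma}{2E^2},\qquad\Big|\sum DU\Big|\le\frac{3K_3}{2E}\le9L\Gamma.$$

The difference $|P_z|-P_0-(\operatorname{Re}z)D$ is at most $|z|^2D^2/(2P_0)$ on $\mathcal N$, and at most $2|z|P_1$ elsewhere. With Equation (8),
$$\sum|P_z|U\le U(s)-\Gamma\Big(\frac1{2E^2}-17L|z|-16L^2|z|^2\Big)\le U(s).$$
This proves Equation (6) throughout $\Omega$. $\square$

### A.2 Proof of Proposition 3

The open set $\Omega$ retracts vertically onto the interval $(-\rho,1+\rho)$, so it is simply connected. Let $\varphi$ be a conformal map from the unit disc onto $\Omega$ with $\varphi(0)=0$ and $\varphi(r)=1$ for some $r\in(0,1)$.

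Let $R(\lambda)$ be the distance from $\lambda$ to the boundary of $\Omega$. For $0\le\lambda\le\rho/2$, we have $R(\lambda)\ge\rho/2$. For $\rho/2\le\lambda\le1/2$, we have $R(\lambda)\ge\min\{\lambda/2,w(\lambda/2)\}$, because $w$ increases on $(0,1/2]$.

Apply the Schwarz–Pick lemma to $\chi=\varphi^{-1}$ on the disc of radius $R(\lambda)$ around $\lambda$. It gives $|\chi'(\lambda)|/(1-|\chi(\lambda)|^2)\le1/R(\lambda)$. Integrating and using the symmetry of $\Omega$,
$$\operatorname{artanh}r\le\int_0^1\frac{d\lambda}{R(\lambda)}\le2\Big(1+2\log\frac1\rho+8\sqrt{E\log\frac4\rho}\Big)=O(E).$$
Hence $1-r\ge e^{-O(E)}$.

Write $f(\varphi(v))=\sum_kb_kv^k$. Cauchy's estimate gives $|b_k|\le8$. For the stated $d$,
$$\Big|f(1)-\sum_{k\le d}b_kr^k\Big|\le\frac{8r^d}{1-r}\le\frac\epsilon4.$$
Since $\varphi(0)=0$, the truncated sum equals $\sum_{j\le d}\omega_jc_j$ with $\omega_j=\sum_{k\le d}r^k\,[v^k]\varphi(v)^j$. The bound $|\varphi|\le2$ gives $|\omega_j|\le(d+1)2^j$. Finally, $\Omega$ is invariant under conjugation, so uniqueness of $\varphi$ makes its coefficients real. $\square$

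### A.3 Proof of Theorem 2

Put $H'=H-1$ and $\sigma=1-e^{1-E}$. The assumptions give $n\ge8$ and $\sigma^n\ge\exp(-2ne^{1-E})\ge\sqrt\epsilon\ge24\epsilon$.

**A polynomial.** Define
$$f(p)=\sum_{n/8\le l\le n}\binom nlA^{l-n}(p-1/A)^l=:\sum_{j\le n}\theta_jp^j.$$
The sum over all $l\ge0$ would equal $p^n$. The monomial coefficients of the omitted part have total absolute value at most
$$2^{-n}\sum_{l<n/8}\binom nl3^l\le2^{-n}7^{n/8}(1+3/7)^n\le\tfrac12.$$
Thus $\|\theta\|_1\le3/2$ and $f(1)\ge1/2$.

For $b\in\{0,1\}^{H'}$, let $F(b)=\sum_j\theta_jS_j(b)/\binom{H'}j$. Then $|F|\le3/2$. A symmetric multi-affine polynomial is determined by its restriction to the diagonal, so also
$$F(b)=\sum_{l\ge n/8}\binom nlA^{l-n}\,S_l(b-1/A)\Big/\binom{H'}l.$$
For independent Bernoulli$(1/A)$ coordinates, orthogonality and $\binom nl/\binom{H'}l\le(n/H')^l$ give
$$\mathbb EF^2\le A^{-2n}\sum_{l\ge n/8}\binom nl\Big(\frac n{H'}\Big)^l(A-1)^l\le A^{-n}\Big(\frac n{H'}\Big)^{n/8}=:\kappa.\tag{9}$$

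**The MDPs.** Let $K=\lceil H\log A/\kappa\rceil$. At each step $t=1,\dots,H'$, the state displays a fresh uniform vector $v_t$ of $K$ actions. The class $\Pi$ consists of the policies $\pi_k$ that play $v_t(k)$. Environment $k$ works as follows.

- The first transition ignores the action. It draws $j$ with probability $|\theta_j|/\|\theta\|_1$ and a uniform $j$-element set $\mathcal T\subseteq\{1,\dots,H'\}$. It marks the agent as alive.
- At a step $t\in\mathcal T$, a living agent stays alive with probability $\sigma$ if $a_t=v_t(k)$. In all other cases it dies. Death is permanent, and steps outside $\mathcal T$ leave the mark unchanged.
- The last state displays the return $Y\in\{0,1\}$, drawn with mean $\frac12+\frac16\|\theta\|_1\operatorname{sign}(\theta_j)\sigma^{n-j}\mathbf 1[\text{alive}]$.

Each state after $s_0$ also carries a label $\iota_t(\mathcal T,\text{mark},r_t)$. Here $r_t$ is fresh and uniform on $\{1,\dots,M\}$, and $\iota_t$ is a bijection onto a fixed label set. Every choice of $(k,\iota)$ defines an MDP on the same state space.

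**Their empowerment.** Dead states have $V^\star=0$, and steps outside $\mathcal T$ carry no information. At a step in $\mathcal T$, the action affects the next state only through the mark. If the survival probability is $p\le\sigma$, the information is at most the binary entropy of $p$. That entropy is at most
$$(1-p)\log\frac e{1-p}\le(1-p)E.$$
Backward induction gives $V^\star\le(1-p)E+pE=E$.

**Reduction to testing.** In environment $k$,
$$J(\pi_k)=\tfrac12+\tfrac16\sigma^nf(1)\ge\tfrac12+\tfrac1{12}\sigma^n.$$
So every $\epsilon$-optimal policy has value at least $\frac12+\sigma^n/24$.

Take a successful learner that uses $N$ episodes. Run its output for $\lceil C\sigma^{-2n}\rceil$ further episodes, for a total of $N'$. Accept if their average return exceeds $\frac12+\sigma^n/48$. By Hoeffding's inequality, this test accepts with probability at least $0.6$ in each of our MDPs. If all returns are independent fair bits, it accepts with probability at most $0.1$.

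Now draw the bijections $\iota_t$ uniformly and independently. Condition on no value of $r_t$ repeating within a layer, which has probability at least $0.99$ for large $M$. Every new label is then uniform among the unused labels, whatever $\mathcal T$ and the mark are. The labels thus amount to internal randomness of the learner.

Let $\mathbb P_k$ be the resulting law of the observations. Given the earlier episodes and the current $(v,a)$, the return has mean
$$\tfrac12+\tfrac16\sigma^nF(b^k),\qquad b^k_t=\mathbf 1[a_t=v_t(k)].$$
Let $\mathbb P_0$ be the same process with fair returns. The acceptance probabilities differ by at least $0.49$, so Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\ge0.48$ for every $k$.

**Information per episode.** For a fixed action sequence, the variables $F(b^k)^2/3\in[0,1]$ are independent over $k$. By Equation (9), each has exponential moment at most $e^{2\kappa/3}$. There are at most $A^H$ action sequences, so Jensen's inequality gives
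$$\mathbb E_v\max_a\frac1K\sum_kF(b^k)^2\le\frac{3H\log A}K+2\kappa\le5\kappa.$$
This bound covers every adaptive choice of actions.

For $|x|\le1/4$, we have $\mathrm{kl}(\frac12\|\frac12+x)\le4x^2$. The chain rule therefore yields
$$0.48\le\frac1K\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\tfrac59N'\sigma^{2n}\kappa.$$
Hence $N\ge\sigma^{-2n}(\frac1{2\kappa}-C)$, which implies the claim. $\square$

### A.4 Proof of Proposition 4

For any conditional distribution $q$, put $P_q(s'|s,a)=AP^u(s'|s)q(a|s',s)$. This kernel need not be normalized. Fix a round $k$, write $\mu_i=\mu^{\pi_i}$ and $\nu=\nu_k$, and define
$$\mathrm{err}_q(s)=\sum_{a,s'}\Big(\sqrt{P_q(s'|s,a)}-\sqrt{P(s'|s,a)}\Big)^2,\qquad\xi_q=\sum_\tau\nu(\tau)\sum_{t<H}\mathrm{err}_q(s_t).$$

**Lemma 1 (Stability).** *For all $q$ and $\pi$,*
$$\Big\|\sum_{i\le k}\mu_iw_i^{\pi,q}-\min\{\mu^\pi,\nu\}\Big\|_1\le10H^2\xi_q+42\sqrt{H\xi_q}.$$

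**Proof.** Write $\xi=\xi_q$. Replace $q$ by $q^\circ$ at all states with $\mathrm{err}_q(s)>H^{-2}$. Paths through such states have $\nu$-mass at most $H^2\xi$, so the left side changes by at most this amount. The replacement does not increase $\xi_q$. We may now assume $\mathrm{err}_q\le H^{-2}$.

For any policy $\pi'$, convexity gives
$$\Big\|\sqrt{P_q^{\pi'}(\cdot|s)}-\sqrt{P^{\pi'}(\cdot|s)}\Big\|_2^2\le\mathrm{err}_q(s).$$
Each row of $P_q^{\pi'}$ therefore has mass at most $(1+1/H)^2$. Products over at most $H$ steps have mass at most $9$.

Let hats denote path measures built from $P_q$, and let $\hat\nu=\sum_i\hat\mu_i$. Telescope $\sqrt{\hat\mu^{\pi'}}-\sqrt{\mu^{\pi'}}=\sum_tT_t^{\pi'}$. The term $T_t^{\pi'}$ uses the true kernel before step $t$, the difference of square roots at step $t$, and $P_q$ afterwards. For every prefix $s_{0:t}$,
$$\sum_{s_{t+1:H}}(T_t^{\pi'})^2\le9\,\mu^{\pi'}(s_{0:t})\,\mathrm{err}_q(s_t).\tag{10}$$

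Put $d_i=|\sqrt{\hat\mu_i}-\sqrt{\mu_i}|$. The triangle inequality in $\mathbb R^k$ and Equation (10) give
$$\big\|\sqrt{\hat\nu}-\sqrt\nu\big\|_2^2\le\sum_i\|d_i\|_2^2\le9H\xi.\tag{11}$$
Next apply Equation (10) to $\pi$, and use Cauchy–Schwarz over continuations, then prefixes, then steps:
$$\sum_\tau\sqrt\nu\,\big|\sqrt{\hat\mu^\pi}-\sqrt{\mu^\pi}\big|\le3\sum_t\sum_{s_{0:t}}\sqrt{\nu(s_{0:t})\mu^\pi(s_{0:t})\mathrm{err}_q(s_t)}\le3\sqrt{H\xi}.\tag{12}$$

By Equation (4), $\sum_i\hat\mu_iw_i=\min\{\hat\mu^\pi,\hat\nu\}$, which has mass at most $9$. Since $|\mu_i-\hat\mu_i|\le d_i^2+2d_i\sqrt{\hat\mu_i}$, Equation (11) and Cauchy–Schwarz give
$$\Big\|\sum_i(\mu_i-\hat\mu_i)w_i\Big\|_1\le9H\xi+18\sqrt{H\xi}.$$

Finally, $|\min\{x,y\}-\min\{x,y'\}|\le2\sqrt x\,|\sqrt y-\sqrt{y'}|$. Replacing $\hat\nu$ by $\nu$ in the minimum thus costs at most $18\sqrt{H\xi}$, by Equation (11). Replacing $\hat\mu^\pi$ by $\mu^\pi$ then costs at most $6\sqrt{H\xi}$, by Equation (12). Adding the errors proves the lemma. $\square$

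To complete the proof of the proposition, let $\ell=\log(5|\Pi||\mathcal Q|/\delta)$.

**The fitted model.** We use the standard likelihood argument [21]. Fix $q\in\mathcal Q$. For a probe in round $i$, the ratio $\sqrt{q/q^\circ}$ has conditional mean $1-h/2$, where
$$h=\frac1{HA}\,\mathbb E_{\mu_i}\sum_t\mathrm{err}_q(s_t).$$
The running product of $e^{h/2}\sqrt{q/q^\circ}$ over probes is therefore a supermartingale. By Ville's inequality, these products stay below $e^\ell$ for all $q$ at all times, except with probability $|\mathcal Q|e^{-\ell}$. The likelihood of $\hat q$ is at least that of $q^\circ$. Hence, in every round,
$$\xi_{\hat q}\le2HA\ell/B.$$
For the stated $B$, the error in Lemma 1 at $q=\hat q$ is at most $\eta/2$.

**Sampling error.** Fix $(\pi,q,f)$. The function $w_i^{\pi,q}$ depends only on $\pi_1,\dots,\pi_i$, so it is determined before round $i$. The variables $Y_{i,l}=w_i^{\pi,q}(\tau_{i,l})f(\tau_{i,l})\in[0,1]$ therefore have conditional means $m_{i,l}=\sum_\tau\mu_iw_i^{\pi,q}f$.

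For $\zeta=\pm\eta/8$, the process $\exp(\zeta\sum(Y-m)-\zeta^2\sum m)$ is a supermartingale. Except with probability $4|\Pi||\mathcal Q|e^{-\ell}$, all triples $(\pi,q,f)$ satisfy
$$\Big|\sum(Y-m)\Big|\le\frac\eta8\sum m+\frac{8\ell}\eta$$
at all times. In particular, this holds in round $k$ for $q=\hat q$. There Lemma 1 gives $\sum m\le2B$, so the sampling error of $\hat F_k$ is at most $\eta/4+8\ell/(\eta B)\le\eta/2$.

The two errors add up to at most $\eta$, and the failure probabilities to at most $\delta$. $\square$

### A.5 Proof of Theorem 4

**Lemma 2 (Hidden Reward).** *Let $D_1,\dots,D_k$ be disjoint sets of paths, and let $\pi_1,\dots,\pi_k\in\Pi$ satisfy $\mu^{\pi_j}(D_j)\ge p>\epsilon$. A learner that succeeds for each return $\mathbf 1_{D_j}$ needs $N\ge2k/3-1/(p-\epsilon)$ episodes.*

**Proof.** Couple the run with return $\mathbf 1_{D_j}$ to the run with zero return. They agree until a path lands in $D_j$. The zero-return run hits at most $N$ of the sets. Its output gives mass at least $p-\epsilon$ to at most $1/(p-\epsilon)$ of them. So the $k$ success probabilities sum to at most $N+1/(p-\epsilon)$. $\square$

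**Part (a).** Let $k=\lfloor e^{E/\epsilon-1}\rfloor$ and $p=\epsilon E/(E-\epsilon)<1$. The first transition ignores the action. With probability $p$ it enters a deterministic binary tree with $k$ leaves in the last layer, and otherwise it enters a sink. Then $V^\star(s_0)=p\log k\le E$.

Apply Lemma 2 with one policy and one set for each leaf. The claim follows from $p-\epsilon\ge\epsilon^2/E$ and $2k/3\ge e^{E/\epsilon}/5$.

**Part (b).** We use random coding with a stopped information density, as in [22]. Put $\vartheta=E/2-\log(HA)$ and $k=\lfloor e^\vartheta/8\rfloor$. The claim is trivial unless $k\ge1$.

Let $\pi^\star$ attain the maxima in Equation (1). Draw a deterministic policy $\pi$ by sampling $\pi(s)\sim\pi^\star(\cdot|s)$ independently at all states. No state repeats within an episode. Running this random policy therefore gives the same law of states and actions as running $\pi^\star$. Define
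$$X_n^\pi(\tau)=\sum_{t<n}\log\frac{P(s_{t+1}|s_t,\pi(s_t))}{P^{\pi^\star}(s_{t+1}|s_t)}.$$
Let $\mathcal C(\pi)$ be the set of paths in the support of $\mu^{\pi^\star}$ on which $X^\pi$ reaches $\vartheta$.

By Equation (1), $X_n^\pi+V^\star(s_n)$ is a martingale with respect to the states and actions so far, and it has mean $E$. Stop it when $X^\pi$ first reaches $\vartheta$, or at the end of the episode. Each increment of $X^\pi$ is at most $\log(1/\pi^\star(a_t|s_t))$, and
$$\mathbb E\max_t\log\frac1{\pi^\star(a_t|s_t)}\le\log\mathbb E\sum_t\frac1{\pi^\star(a_t|s_t)}\le\log(HA).$$
The stopped value of $V^\star$ is at most $E$ on $\mathcal C(\pi)$ and is zero otherwise. Thus
$$E\le\vartheta+\log(HA)+E\cdot\mathbb E\,\mu^\pi(\mathcal C(\pi)),$$
which gives $\mathbb E\,\mu^\pi(\mathcal C(\pi))\ge1/2$.

For fixed $\pi$, the process $e^{X_n^\pi}$ is a supermartingale under $\mu^{\pi^\star}$. So $\mu^{\pi^\star}(\mathcal C(\pi))\le e^{-\vartheta}$.

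Draw $\pi_1,\dots,\pi_k$ independently and set $D_j=\mathcal C(\pi_j)\setminus\bigcup_{l\ne j}\mathcal C(\pi_l)$. These sets are disjoint, and
$$\mathbb E\,\mu^{\pi_j}(D_j)\ge\tfrac12-ke^{-\vartheta}\ge\tfrac38.$$
For some realization, the average of $\mu^{\pi_j}(D_j)$ over $j$ is at least $3/8$. At least $k/6$ indices then have $\mu^{\pi_j}(D_j)\ge1/4$. Lemma 2 applied to these indices, with $p=1/4$ and $\epsilon=1/8$, gives
$$N\ge\frac k9-8\ge\frac{e^{E/2}}{72HA}-9.\qquad\square$$
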